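# Matérn Gaussian Process Classification under Sharp Sign Constraints: Minimax Rates over a Range of Smoothness without Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

In probit Gaussian process classification, each label is a soft constraint on the sign of a latent function. We show that making these constraints sharp lets one fixed Matérn prior adapt to the unknown smoothness of the decision boundary. Let the prior have regularity $\alpha$, let the inputs have a bounded density on $[0,1]^d$ with $d\ge2$, and let the boundary be a nondegenerate zero set of a $\beta$-Hölder function. The posterior then attains the minimax misclassification rate $n^{-\beta/(\beta+d-1)}$, with no logarithmic factor, simultaneously for all $1\le\beta<\alpha+(d-1)/2$. This holds under bounded label noise if the likelihood includes a flip probability above the noise level. It holds for noiseless labels imposed exactly if, in addition, $2\alpha<4\beta+d-1$. The upper end of the range cannot be raised. In the same range, the usual probit posterior has the strictly worse worst-case exponent $\beta/(\beta+2\alpha+d-1)$.

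## 1. The Idea

Given inputs $x_i\in\mathcal D=[0,1]^d$ and labels $y_i\in\{-1,1\}$, the most direct Gaussian process classifier is

$$
\text{draw } g\sim\Pi=GP(0,k),\qquad\text{conditional on } y_i\,g(x_i)>0\quad(i=1,\dots,n).
$$

Liu (2019) relaxes linear constraints into probit factors and calls the result a constrained Gaussian process (CGP). That paper observes that the probit classification posterior is a CGP whose constraints are the labels, and it argues that CGPs inherit the contraction rates of their priors. We show that label constraints can deliver more than inherited rates, and that their sharpness decides whether they do.

We study the posterior

$$
\Pi_n(dg)\propto\prod_{i=1}^n\Psi\{y_ig(x_i)\}\,\Pi(dg),\qquad
\Psi(t)=\eta+(1-2\eta)\,\Phi(t/\nu). \tag{1}
$$

Here $\Phi$ is the standard normal distribution function, $\nu\in[0,1]$ is the *softness* (Riihimäki and Vehtari, 2010), and $\eta\in[0,1/2)$ is a *flip probability* (Opper and Winther, 2000). We read $\Phi(t/0)$ as $0$, $1/2$ or $1$ according as $t<0$, $t=0$ or $t>0$. Liu's model is $\nu=1,\eta=0$. Exact conditioning is $\nu=\eta=0$, the posterior behind the Bayes point machine (Herbrich et al., 2001).

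In regression-type models, a fixed prior of regularity $\alpha$ is minimax over a class of smoothness $\beta$ only when $\alpha=\beta$ (van der Vaart and van Zanten, 2008; Castillo, 2008). Sign constraints escape this restriction because they leave the size of $g$ free. Write

$$
\kappa=d-1,\qquad \bar\beta=\alpha+\kappa/2 .
$$

The heuristic is as follows. At length scale $\ell$ the prior fluctuates by $\ell^\alpha$. If $g$ crosses zero with slope $R$, this moves its zero set by $\ell^\alpha/R$. A $\beta$-smooth boundary fluctuates by $\ell^\beta$, so the two match when $R=\ell^{\alpha-\beta}$. Locating the boundary at scale $\ell$ costs $\ell^{-\kappa}$ in log prior probability. A slope $R$ costs $R^2$, which is no more as long as $\beta\le\bar\beta$. The slope thus acts as a scale hyperparameter that is already inside the prior.

A proof has to deal with two obstacles. When $R$ is small, keeping $g$ small over the whole domain can be too expensive. When $\eta=\nu=0$, every label must be fitted, however close it lies to the boundary.

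### 1.1 PDF and Normalizing Constant

Let $K$ be the kernel matrix of the inputs and $D=\operatorname{diag}(y_1,\dots,y_n)$. For $\eta=0$, the vector $(g(x_i))_{i\le n}$ has posterior density proportional to the $N(0,K)$ density times $\prod_i\Phi\{y_ig(x_i)/\nu\}$. The normalizing constant is the orthant probability

$$
Z_n=P\{N(0,\nu^2I+DKD)>0\} \tag{2}
$$

(Durante, 2019; Liu, 2019; Benavoli et al., 2020). For $\nu=0$ this posterior is a truncated Gaussian. All our rates come from estimating $Z_n$.

## 2. Classification

The pairs $(x_i,y_i)$ are independent and identically distributed, with $x_i\sim P_X$. There is a target labelling $\sigma:\mathcal D\to\{-1,1\}$ such that

$$
P\{y_i\ne\sigma(x_i)\mid x_i\}\le\eta_0 .
$$

Throughout, we assume that

$$
\text{either}\quad\eta=\eta_0=0\qquad\text{or}\qquad 0\le\eta_0<\eta<1/2. \tag{3}
$$

The noise may vary with $x$, and the likelihood need not be correctly specified. The prior is a centred Gaussian measure on $C(\mathcal D)$ with reproducing kernel Hilbert space (RKHS) $\mathcal H$. Define the error and the soft error of $g$ by

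$$
\operatorname{err}(g)=P_X(\sigma g\le0),\qquad S(g)=\int\Phi(-\sigma g/\nu)\,dP_X\ \ge\ \tfrac12\operatorname{err}(g).
$$

The error bounds the excess risk of $\operatorname{sign}g$ over the Bayes rule $\sigma$. We write $\Pi_n(V)$ for the posterior mean of a functional $V$, and $E$ for expectation over the data.

Let $\Lambda_i(g)$ be $\Psi\{y_ig(x_i)\}$ divided by $1-\eta$ if $y_i=\sigma(x_i)$, and by $\eta$ otherwise. Put

$$
Z_n=\int\prod_{i=1}^n\Lambda_i\,d\Pi,\qquad \mathcal N_n=E(-\log Z_n).
$$

This agrees with (2) when $\eta=0$. Set $a=1$ if $\eta=0$, and $a=(1-2\eta)(\eta-\eta_0)/\{\eta(1-\eta)\}$ otherwise.

**Lemma 1 (The normalizing constant controls the posterior).** *For every Borel set $B$ with $\Pi(B)<1$,*

$$
E\,\Pi_n(S)\le\frac{\mathcal N_n}{an},\qquad
E\,\Pi_n(B)\le\frac{\mathcal N_n+\log2}{\log\{1/\Pi(B)\}} .
$$

*Proof.* See Section A.

This is a PAC-Bayesian inequality of a standard kind (McAllester, 1999; Seeger, 2002; Zhang, 2006). It also covers the usual *predictive classifier*, which reports the label with the larger posterior predictive probability. That classifier can differ from $\sigma$ at $x$ only if $\Pi_n[\Phi\{-\sigma(x)g(x)/\nu\}]\ge1/2$, so its error is at most $2\Pi_n(S)$. Every upper bound below on $E\,\Pi_n(\operatorname{err})$ therefore holds for its expected error too.

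## 3. Posterior Concentration

### 3.1 Feasibility Condition

Liu (2019) measures feasibility by perturbing the target function within a small ball. For sign constraints there is no preferred target function and no preferred size of perturbation, so we optimize over both.

**Definition 1 ($\epsilon$-feasible pair).** Let $h\in\mathcal H$ and let $e:\mathcal D\to(0,\infty)$ be continuous. The pair $(h,e)$ is *$\epsilon$-feasible* if $P_X(\sigma h\le e)\le\epsilon$. The concentration function of $\sigma$ is

$$
\psi_\sigma(\epsilon)=\inf\Big\{\tfrac12\|h\|_{\mathcal H}^2-\log\Pi\big(|g|\le e\text{ on }\mathcal D\big)\ :\ (h,e)\text{ is }\epsilon\text{-feasible}\Big\}.
$$

Outside a set of probability $\epsilon$, no perturbation bounded by $e$ can give $h$ the wrong sign.

### 3.2 Posterior Concentration for a General Prior

**Theorem 1.** *Let $\nu=0$ and $\eta_0<\eta<1/2$. For every centred Gaussian prior on $C(\mathcal D)$ and every $\epsilon>0$,*

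$$
E\,\Pi_n(\operatorname{err})\le\frac2a\Big\{\epsilon\log\frac1\eta+\frac{\psi_\sigma(\epsilon)}n\Big\}.
$$

*Proof.* See Section C.1.

The concentration function of van der Vaart and van Zanten (2008) requires $h$ to be near one given function and uses a ball of constant radius. In contrast, if $(h,e)$ is feasible then so is $(Rh,Re)$ for every $R>0$. The bound for a fixed prior is thus already optimized over all rescalings of that prior. The freedom to let $e$ vary in space will replace the dimension $d$ by the dimension $\kappa$ of the boundary.

### 3.3 Concentration Rates for Concrete Kernels

Let $C^\beta$ consist of the functions with bounded derivatives up to order $\lceil\beta\rceil-1$, the highest ones being Hölder continuous of order $\beta-\lceil\beta\rceil+1$. In particular, $\beta=1$ means bounded and Lipschitz.

**Definition 2 (Smooth boundaries).** For $\beta,L\ge1$, the class $\mathcal F(\beta,L)$ consists of the functions $g^*$ on $\mathbb R^d$ with $\|g^*\|_{C^\beta}\le L$ and

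$$
\operatorname{Leb}\{x\in B:|g^*(x)|\le t\}\le L\,t\,r^{\kappa} \tag{4}
$$

for all $t>0$ and all balls $B$ of radius $r\le1$.

For suitable $L$, the sets $\{g^*>0\}$ include the region above any $C^\beta$ graph. For $\beta>1$ they include every domain bounded by a compact $C^\beta$ hypersurface, whatever its topology.

From now on, $d\ge2$, the law $P_X$ has a density bounded by $L$, and $\sigma=\operatorname{sign}g^*$ with $g^*\in\mathcal F(\beta,L)$. We call $\Pi$ a *Matérn-type prior of regularity* $\alpha>0$ if $\mathcal H$ is the Sobolev space $H^{\alpha+d/2}(\mathcal D)$ with an equivalent norm. The Matérn process with any fixed variance and length scale is an example. We assume $\bar\beta>1$, which excludes only $d=2$ with $\alpha\le1/2$.

**Theorem 2 (Rates for Matérn-type priors).** *Let $\Pi$ be of Matérn type with regularity $\alpha$. Let $\beta\ge1$, $\beta\ne\bar\beta$ and $b=\min(\beta,\bar\beta)$, and put*

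$$
\epsilon_n=n^{-b/(b+\kappa)}+\big(\nu^2/n\big)^{b/(b+2\alpha+\kappa)} . \tag{5}
$$

*Suppose that at least one of the following holds:*

$$
\eta>0,\qquad\quad \nu\ge n^{-\alpha/(b+\kappa)},\qquad\quad 2\alpha<4\beta+\kappa .
$$

*Then $\mathcal N_n\le Cn\epsilon_n$ and $E\,\Pi_n(\operatorname{err})\le C\epsilon_n$. The constant $C$ depends only on $\Pi,d,\beta,L,\eta,\eta_0$.*

*Proof.* See Sections C.2 and C.3.

The second term of (5) is at most the first exactly when $\nu\le n^{-\alpha/(b+\kappa)}$. This gives our main conclusion.

**Corollary 1 (Adaptation without tuning).** *Fix a Matérn-type prior of regularity $\alpha$, and take $\nu=0$, or any $\nu\le n^{-\alpha/d}$. If $\eta_0<\eta<1/2$, then for every $1\le\beta<\alpha+(d-1)/2$ and every $L$,*

$$
\sup_{g^*\in\mathcal F(\beta,L)}E\,\Pi_n(\operatorname{err})\le C\,n^{-\beta/(\beta+d-1)} .
$$

*If $\eta=\eta_0=0$, the same holds for every such $\beta$ that satisfies $2\alpha<4\beta+d-1$.*

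The last restriction is automatic when $\alpha\le5/2$ and $\beta>1$. For the commonly used Matérn kernels and noiseless labels, a single truncated Gaussian is therefore minimax for all $1<\beta<\bar\beta$.

The rate is the classical minimax rate for recovering smooth boundaries (Korostelev and Tsybakov, 1993; Mammen and Tsybakov, 1995). Earlier adaptive procedures select or average over models. Tsybakov (2004) aggregates empirical risk minimizers. Li and Ghosal (2017), the closest Bayesian result, put a randomly rescaled Gaussian process on a star-shaped boundary and reach the rate up to a logarithmic factor. In regression, Gaussian processes adapt through a random length scale (van der Vaart and van Zanten, 2009) or an estimated amplitude (Szabó et al., 2013). The latter has a threshold analogous to our $\bar\beta$. We know of no earlier result in which a fixed Gaussian prior attains the minimax classification rate over an interval of smoothness.

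The same mechanism helps a prior that is far too smooth. In regression, a squared exponential prior with fixed length scale can learn finitely smooth functions only logarithmically fast (van der Vaart and van Zanten, 2011). Under sign constraints the rate is polynomial.

**Corollary 2.** *Let $k(x,x')=\exp(-|x-x'|^2/2)$, $\nu=0$ and $\eta_0<\eta<1/2$. For every $\beta\ge1$ and $n\ge2$,*

$$
E\,\Pi_n(\operatorname{err})\le C\{(\log n)^{d+1}/n\}^{\beta/(\beta+d+1)} .
$$

*Proof.* See Section C.1.

### 3.4 Lower Bounds

Both terms in (5) are needed, and so is the cap at $\bar\beta$.

**Theorem 3.** *Let $\Pi$ be of Matérn type with regularity $\alpha$. Let $P_X$ be uniform, the labels noiseless and $\eta\in[0,1/2)$. Let $L$ be large enough. There is $c>0$ such that the following hold for all large $n$.*

*(a) For $\beta\ge1$, every classifier, randomized or not, has worst-case expected error at least $cn^{-\beta/(\beta+\kappa)}$ over $\mathcal F(\beta,L)$.*

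*(b) If $1<\beta<\bar\beta$ and $\bar\beta/\beta$ is not an integer, then for every $\nu\in[0,1]$,*

$$
\sup_{g^*\in\mathcal F(\beta,L)}E\,\Pi_n(\operatorname{err})\ge c\,\epsilon_n .
$$

*For the finitely many remaining $\beta\in[1,\bar\beta)$, this holds with an extra factor $n^{-\zeta}$ on the right, for any fixed $\zeta>0$.*

*(c) If $\nu\le n^{-\alpha/(\bar\beta+\kappa)}$ and the boundary is the hyperplane $x_d=1/2$, then*

$$
E\,\Pi_n(\operatorname{err})\ge c\,n^{-\bar\beta/(\bar\beta+\kappa)} .
$$

*Proof.* See Section C.4.

Part (a) is classical and is included for completeness. By (c), sharp constraints are not minimax for any $\beta>\bar\beta$.

By (b) and Theorem 2, the usual probit posterior ($\nu=1$) has worst-case exponent exactly $\beta/(\beta+2\alpha+d-1)$ for $1\le\beta<\bar\beta$. This is always below $1/3$. For example, take $d=2$, the Matérn-$5/2$ kernel and a $C^2$ boundary. The worst-case posterior error has order $n^{-1/4}$ with the usual probit link, and order $n^{-2/3}$ with exact constraints.

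Some questions remain open. We do not know whether the restriction $2\alpha<4\beta+\kappa$ for exact constraints can be removed. We do not determine the exact order at $\beta=\bar\beta$, or for $\beta>\bar\beta$ with large $\nu$. Parts (b) and (c) concern posterior draws, and we do not claim them for the predictive classifier.

## Appendix A. Derivation

*Proof of Lemma 1.* Write $F=\Phi\{\sigma(x_i)g(x_i)/\nu\}$. For a clean label and a flipped label, respectively,

$$
\Lambda_i=1-\frac{1-2\eta}{1-\eta}(1-F),\qquad \Lambda_i=1+\frac{1-2\eta}{\eta}(1-F).
$$

Only the first case occurs if $\eta=0$. In both cases,

$$
\Lambda_i(g)\ge\max\big[\eta,\ \Phi\{\sigma(x_i)g(x_i)/\nu\}\big]. \tag{6}
$$

If $\eta>0$ and the flip probability at $x_i$ is $\eta'\le\eta_0$, then

$$
E(\Lambda_i\mid x_i)=1-\frac{(1-2\eta)(\eta-\eta')}{\eta(1-\eta)}(1-F)\le1-a(1-F).
$$

For $\eta=0$ the last bound is an equality. Hence $E\prod_i\Lambda_i(g)\le e^{-anS(g)}$.

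For measurable $V\ge0$, Jensen's inequality gives

$$
\Pi_n(anS+V)\le\log\int e^{anS+V}\prod_i\Lambda_i\,d\Pi-\log Z_n .
$$

Taking expectations and applying Jensen's inequality again,

$$
E\,\Pi_n(anS+V)\le\log\int e^Vd\Pi+\mathcal N_n .
$$

The two claims follow from the choices $V=0$ and $V=1_B\log\{1/\Pi(B)\}$. ∎

## Appendix B. Additional Definitions and Standard Facts

Constants $c,C$ may change from line to line. They never depend on $n$, $\nu$ or the particular $g^*\in\mathcal F(\beta,L)$.

### B.1 Gaussian measures

Let $B\subset C(\mathcal D)$ be closed, convex and symmetric, and let $\mathcal H_1$ be the unit ball of $\mathcal H$.

**(G1) Shifts** (see Kuelbs et al., 1994). For $h\in\mathcal H$, we have $\Pi(h+B)\ge e^{-\|h\|_{\mathcal H}^2/2}\,\Pi(B)$. Consequently, even if $h$ and $B$ depend on the data,

$$
-\log Z_n\le\tfrac12\|h\|_{\mathcal H}^2-\log\Pi(B)+\sup_{w\in B}\sum_i\{-\log\Lambda_i(h+w)\}. \tag{7}
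$$

**(G2) Comparison** (Anderson, 1955). If a centred Gaussian law $\Pi'$ gives every continuous linear functional at least the variance it has under $\Pi$, then $\Pi(B)\ge\Pi'(B)$.

**(G3) Concentration** (Borell, 1975). If $t^2\ge8\log\{1/\Pi(B)\}$, then $\Pi(g\notin B+t\mathcal H_1)\le e^{-t^2/8}$.

**(G4) Slabs.** If $|w(x)|\le u$ for all $w\in B$, then $\Pi(B\cap\{|w(x)|\le\theta u\})\ge\theta\,\Pi(B)$ for $0<\theta\le1$. Indeed, the law of $w(x)$ given $B$ is even and log-concave, hence unimodal, and it is supported in $[-u,u]$.

### B.2 Sobolev spaces and wavelets

Let $\Pi$ be of Matérn type and put $s=\alpha+d/2$. Take compactly supported orthonormal wavelets on $\mathbb R^d$ whose smoothness and number of vanishing moments exceed $\max(s,\beta)+1$ (Giné and Nickl, 2016, Chapter 4). Normalize them to have supremum one, and keep those whose support meets $\mathcal D$.

Denote these functions by $\chi_Q$. The index $Q$ has a level $j\ge0$ and a scale $\ell_Q=2^{-j}$, and level $0$ includes the scaling functions. We also write $Q$ for a cube of side $C\ell_Q$ that contains the support. Cubes of one level have bounded overlap.

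**(S1) Expansions.** The norm $\|f\|^2_{\mathcal H}$ is comparable to the infimum of $\sum_Qa_Q^2\ell_Q^{-2\alpha}$ over representations $f=\sum_Qa_Q\chi_Q$ on $\mathcal D$. Moreover $g^*=\sum_Qc_Q\chi_Q$ on $\mathcal D$, with $|c_Q|\le C\ell_Q^\beta$.

**(S2) Bumps.** Fix a smooth function $\theta$ with $0\le\theta\le1$, equal to one on the unit ball and supported in the open ball of radius two. If $r\le1$ and the points $z_m$ are $cr$-separated, then

$$
\Big\|\sum_ma_m\,\theta\{(\cdot-z_m)/r\}\Big\|_{\mathcal H}^2\le Cr^{-2\alpha}\sum_ma_m^2 .
$$

For $r=1$, bounded overlap gives this in $H^{\lceil s\rceil}(\mathbb R^d)$. Rescaling multiplies the squared $H^s(\mathbb R^d)$ norm by at most $r^{d-2s}$.

**(S3) Lines.** Write $x=(x',x_d)$. For $0<p<\bar\beta=s-1/2$,

$$
\int\|f(x',\cdot)\|^2_{C^{p}[0,1]}\,dx'\le C\|f\|_{\mathcal H}^2 .
$$

This follows by extending $f$ to $\mathbb R^d$ and using Plancherel's theorem and the embedding $H^s(\mathbb R)\subset C^p$.

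**(S4) Counting.** By (4), $P_X(|g^*|\le t)\le Ct$. Since $g^*$ is Lipschitz, (4) also shows that at most $C(u+2^{-j})2^{jd}$ indices of level $j$ have $\inf_Q|g^*|\le u$.

## Appendix C. Proof

### C.1 Proof for Theorem 1 and Corollary 2

Let $(h,e)$ be $\epsilon$-feasible and let $B=\{w:|w|\le e\}$. For $w\in B$, we have $\Lambda_i(h+w)=1$ whenever $\sigma h>e$ at $x_i$. Otherwise $\Lambda_i(h+w)\ge\eta$. Thus (7) gives $\mathcal N_n\le\psi_\sigma(\epsilon)+n\epsilon\log(1/\eta)$, and Lemma 1 proves Theorem 1.

For Corollary 2, the functions $x^\gamma e^{-|x|^2/2}/\sqrt{\gamma!}$, indexed by multi-indices $\gamma$, form an orthonormal basis of $\mathcal H$. By Jackson's theorem, for $m\ge2$ there is a polynomial $P$ of degree at most $m$ such that $f=Pe^{-|x|^2/2}$ satisfies $|f-g^*|\le u=Cm^{-\beta}$ on $\mathcal D$.

Since $P$ is bounded on $\mathcal D$, its coefficients are at most $C^m$ in absolute value. Hence $\|Rf\|_{\mathcal H}\le1$ for $R=\exp(-Cm\log m)$. The pair $(Rf,Ru)$ is $Cu$-feasible, because $\sigma f>u$ wherever $|g^*|>2u$.

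For this prior, $-\log\Pi(\|g\|_\infty\le t)\le C\{\log(1/t)\}^{d+1}$ for small $t$ (van der Vaart and van Zanten, 2009, Lemma 4.6). Therefore $\psi_\sigma(Cm^{-\beta})\le C(m\log m)^{d+1}$. Apply Theorem 1 with $m^{\beta+d+1}\asymp n/(\log n)^{d+1}$. ∎

### C.2 Auxiliary lemmas

Let $\Pi$ be of Matérn type and fix $\ell=2^{-J}$ with $J\ge0$. The first lemma confines a prior draw tightly near the boundary and loosely elsewhere. Its cost has the dimension of the boundary.

**Lemma 2 (Envelope).** *There is a constant $C_1$ such that the set*

$$
B_\ell=\{w:\ |w|\le C_1(\ell\vee|g^*|)^\alpha\text{ on }\mathcal D\}
$$

*satisfies $\Pi(B_\ell)\ge\exp(-C\ell^{-\kappa})$.*

*Proof.* Let $W=\sum_Q\ell_Q^\alpha\xi_Q\chi_Q$ with independent standard normal $\xi_Q$. The variance of a linear functional is its squared dual RKHS norm. By (S1) and (G2), it therefore suffices to prove the claim for $W$.

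Put $u_Q=\ell\vee\inf_Q|g^*|$ and $t(v)=\min(v^{\alpha/2},v^{2\alpha})$. Suppose that $|\xi_Q|\le t(u_Q/\ell_Q)$ for every $Q$. Fix $x\in\mathcal D$ and let $u=\ell\vee|g^*(x)|$. Every $Q\ni x$ has $u_Q\le u$, and $t$ is increasing. Thus

$$
|W(x)|\le C\sum_{j\ge0}2^{-j\alpha}\,t(2^ju)\le Cu^\alpha .
$$

It remains to sum the costs $-\log P\{|\xi_Q|\le t(u_Q/\ell_Q)\}$.

First consider indices with $\ell_Q>u_Q$. They have $\ell_Q>\ell$, and by (S4) there are at most $C\ell_Q^{-\kappa}$ of them at each level. Each costs at most $C\{1+\log(\ell_Q/\ell)\}$. Since $\kappa\ge1$, the total is at most $C\ell^{-\kappa}$.

For the other indices, let $u\ge\ell$ be the power of two with $u\le u_Q<2u$, and write $\ell_Q=2^{-m}u$ with $m\ge0$. By (S4), at most $Cu^{-\kappa}2^{md}$ indices share a given pair $(u,m)$. Each costs at most $C\exp(-2^{m\alpha}/2)$. Summing over $m$ and then over $u$ gives $C\ell^{-\kappa}$. ∎

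The next lemma supplies a shift that cancels the envelope away from the boundary, at the same cost.

**Lemma 3 (Lift).** *There is $h_0\in\mathcal H$ with $\|h_0\|_{\mathcal H}^2\le C\ell^{-\kappa}$ such that, on $\mathcal D$, we have $\sigma h_0\ge0$ everywhere and $\sigma h_0\ge|g^*|^\alpha$ wherever $|g^*|\ge\ell$.*

*Proof.* For each power of two $u\in[\ell,L]$, put $r=cu$. Choose $c$ so small that $r\le1$ and $g^*$ changes by less than $u/2$ over distance $2r$. In a lattice of mesh $r/\sqrt d$, let $\mathcal Z_u$ be the set of points $z$ within distance $r$ of $\mathcal D$ that satisfy $u/2\le|g^*(z)|\le3u$. By (4), $\#\mathcal Z_u\le Cu^{-\kappa}$. Set

$$
h_u=(2u)^\alpha\sum_{z\in\mathcal Z_u}\operatorname{sign}\{g^*(z)\}\,\theta\{(\cdot-z)/r\}.
$$

Each summand has the sign of $g^*$ on its support. If $u\le|g^*(x)|<2u$, some $z\in\mathcal Z_u$ lies within distance $r$ of $x$, so $\sigma(x)h_u(x)\ge(2u)^\alpha$. By (S2), $\|h_u\|_{\mathcal H}\le Cu^{-\kappa/2}$. Take $h_0=\sum_uh_u$. ∎

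We now approximate $g^*$. For a constant $M\ge1$, call $Q$ *near* if $\inf_Q|g^*|\le M\ell_Q$. For a set $\mathcal T$ of indices, write $\rho_{\mathcal T}=\sum_{Q\in\mathcal T}c_Q\chi_Q$.

Suppose that $\mathcal T$ contains every near $Q\ni x$ of level at most $j$. Any omitted $Q\ni x$ then has $\ell_Q<2^{-j}$ or $\ell_Q<|g^*(x)|/M$. By (S1),

$$
|g^*(x)-\rho_{\mathcal T}(x)|\le C_2\big\{2^{-j\beta}+(|g^*(x)|/M)^\beta\big\}, \tag{8}
$$

where $C_2$ does not depend on $M$. Fix $M\ge8C_2$ so large that $C_2(u/M)^\beta\le u/8$ for $0\le u\le L$. This is possible because $\beta\ge1$.

**Lemma 4 (Approximation).** *Let $\beta\neq\bar\beta$, let $\mathcal T_0$ be the set of near indices of level at most $J$, and put $\rho=\rho_{\mathcal T_0}$. Then*

$$
|\rho-g^*|\le C_2\ell^\beta+|g^*|/8\ \text{ on }\mathcal D,\qquad \|\rho\|_{\mathcal H}^2\le C\ell^{2b-2\bar\beta}.
$$

*Proof.* The first bound is (8). By (S4) there are at most $C2^{j\kappa}$ near indices of level $j$. Hence (S1) gives $\|\rho\|_{\mathcal H}^2\le C\sum_{j\le J}2^{2j(\bar\beta-\beta)}$. ∎

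Exact constraints require the correct sign at every sample point. We obtain it by refining only where two sample points crowd the boundary together.

**Lemma 5 (Approximation on the sample).** *Let $\beta\ne\bar\beta$, $2\alpha<4\beta+\kappa$ and $n\asymp\ell^{-(b+\kappa)}$. There is $\tilde\rho\in\mathcal H$, depending on $x_1,\dots,x_n$, such that*

$$
|\tilde\rho(x_i)-g^*(x_i)|\le|g^*(x_i)|/2\ \text{ for all } i \text{ almost surely},\qquad E\|\tilde\rho\|_{\mathcal H}^2\le C\ell^{2b-2\bar\beta}.
$$

*Proof.* If $\beta>\bar\beta$, sum over the near indices of all levels. The series in the proof of Lemma 4 converges, and (8) applies with $j=\infty$. So assume $\beta<\bar\beta$, in which case $b=\beta$.

*Construction.* Call $x_i$ *$j$-close* if $|g^*(x_i)|\le M2^{-j\beta}$. Call it *$j$-crowded* if it is $j$-close and another $j$-close sample point lies within distance $2^{-j}$. Let $j_i$ be the smallest $j\ge J$ at which $x_i$ is not $j$-crowded. This is finite, since $g^*(x_i)\ne0$ almost surely. Call $x_i$ *isolated* if it is $j_i$-close.

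Let $\mathcal T$ consist of $\mathcal T_0$ and, for each $i$, all $Q\ni x_i$ with level in $(J,j_i]$. Put $e_i=g^*(x_i)-\rho_{\mathcal T}(x_i)$ and

$$
\tilde\rho=\rho_{\mathcal T}+\sum_{x_i\text{ isolated}}e_i\,\theta\{2^{j_i+2}(\cdot-x_i)\}.
$$

*Accuracy.* Apply (8) with $j=j_i$. If $x_i$ is not isolated, then $2^{-j_i\beta}<|g^*(x_i)|/M$, and so $|e_i|\le|g^*(x_i)|/4$. If $x_i$ is isolated, then $|g^*(x_i)|/M\le2^{-j_i}$, and so $|e_i|\le2C_22^{-j_i\beta}$.

The added bumps have disjoint supports. Indeed, let $x_i$ and $x_m$ be isolated with $j_i\le j_m$. Then $x_m$ is $j_i$-close, so $|x_i-x_m|>2^{-j_i}$. Both bumps have radius at most $2^{-j_i-1}$. It follows that $\tilde\rho=g^*$ at every isolated point.

A non-isolated point $x_m$ lies in the support of at most one bump, say the one centred at $x_i$. It is then not $j_i$-close, so that bump changes its value by at most $2C_2|g^*(x_m)|/M\le|g^*(x_m)|/4$. This proves the first claim.

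*Norm.* Let $N_J$ be the number of $J$-close points. For $j>J$, let $N_j$ be the number of $(j-1)$-crowded points. By (4),

$$
EN_J\le Cn2^{-J\beta},\qquad EN_j\le Cn^22^{-j(2\beta+\kappa)}\quad(j>J).
$$

Since $n\asymp2^{J(\beta+\kappa)}$, both bounds give $EN_j\le C2^{J\kappa}2^{-(j-J)(2\beta+\kappa)}$.

Let $f_j$ collect the terms of $\tilde\rho-\rho$ at scale $2^{-j}$. It contains at most $CN_j$ wavelets and $N_j$ bumps, all with coefficients of size at most $C2^{-j\beta}$. By (S1) and (S2),

$$
E\|f_j\|_{\mathcal H}^2\le C2^{2j(\alpha-\beta)}EN_j\le C\ell^{2\beta-2\bar\beta}\,2^{-(j-J)(4\beta+\kappa-2\alpha)} .
$$

These bounds decay geometrically in $j$. Minkowski's inequality and Lemma 4 finish the proof. ∎

### C.3 Proof for Theorem 2

Choose $\ell=2^{-J}$ such that $\epsilon=\ell^b\asymp\epsilon_n$. Put

$$
A=\nu\vee\ell^\alpha,\qquad R=A/\epsilon,\qquad v_i=|g^*(x_i)|/\epsilon .
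$$

By (5),

$$
R^2\ell^{2b-2\bar\beta}=A^2\ell^{-2\bar\beta}=\max\big(\nu^2\ell^{-2\bar\beta},\ \ell^{-\kappa}\big)\le Cn\epsilon . \tag{9}
$$

By (S4), $P(v_i\le t)\le C\epsilon t$, and therefore

$$
Ee^{-v_i}\le C\epsilon,\qquad E\log_+(4C_1/v_i)\le C\epsilon . \tag{10}
$$

In view of Lemma 1, it suffices to prove $\mathcal N_n\le Cn\epsilon$.

**Case 1: $\eta>0$ or $\nu\ge n^{-\alpha/(b+\kappa)}$.** Under the second alternative, $\ell\asymp(\nu^2/n)^{1/(b+2\bar\beta)}$, which gives $\ell^\alpha\le C\nu$ and hence $A\le C\nu$.

Take $h=R\rho+C_1h_0$. By Lemmas 3 and 4 and (9), $\|h\|_{\mathcal H}^2\le Cn\epsilon$. For $w\in B_\ell$, Lemma 3 gives $\sigma(C_1h_0+w)\ge-C_1\ell^\alpha$. Since $\ell^\beta\le\epsilon$,

$$
\sigma(x_i)(h+w)(x_i)\ge A\big(\tfrac78v_i-C_1-C_2\big).
$$

If $v_i\ge2(C_1+C_2)$, the right side is at least $Av_i/4$, so $\Lambda_i\ge\Phi(v_i/4)$ by (6). For smaller $v_i$, (6) gives $\Lambda_i\ge\eta$ if $\eta>0$, and $\Lambda_i\ge\Phi(-C)$ if $A\le C\nu$.

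In every case, $-\log\Lambda_i(h+w)\le Ce^{-v_i}$. Now (7) with $B=B_\ell$, together with Lemma 2, (9) and (10), gives $\mathcal N_n\le Cn\epsilon$.

**Case 2: $\eta=0$ and $\nu<n^{-\alpha/(b+\kappa)}$.** Here $n\asymp\ell^{-(b+\kappa)}$, and $2\alpha<4\beta+\kappa$ by hypothesis. Take $h=R\tilde\rho+C_1h_0$, with $\tilde\rho$ from Lemma 5. Then $E\|h\|_{\mathcal H}^2\le Cn\epsilon$. Let

$$
B=B_\ell\cap\big\{w:\ |w(x_i)|\le Av_i/4\ \text{ whenever }|g^*(x_i)|<\ell\big\}.
$$

If $|g^*(x_i)|<\ell$, then $|w(x_i)|\le C_1A$ already holds on $B_\ell$. Imposing the new conditions one at a time and using (G4),

$$
-\log\Pi(B)\le C\ell^{-\kappa}+\sum_i\log_+(4C_1/v_i).
$$

Let $w\in B$. At every sample point, $R\sigma\tilde\rho\ge Av_i/2$. The remaining term $\sigma(C_1h_0+w)$ is nonnegative at $x_i$ if $|g^*(x_i)|\ge\ell$, and at least $-Av_i/4$ otherwise. Thus $\sigma(h+w)\ge Av_i/4>0$ at every $x_i$, almost surely, and

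$$
-\log\Lambda_i(h+w)\le-\log\Phi(v_i/4)\le Ce^{-v_i}.
$$

Again (7), (9) and (10) give $\mathcal N_n\le Cn\epsilon$. ∎

### C.4 Proof for Theorem 3

We use coordinates $(x',z)$ with $z=x_d-1/2$.

For small $t>0$, divide $[0,1]^\kappa$ into $G^\kappa$ equal cubes, where $G=\lfloor t^{-1/\beta}\rfloor$. In the $m$th cube place a rescaled copy $\vartheta_m$ of one fixed nonzero smooth function with values in $[0,1]$ and support in $(0,1)^\kappa$. For $\omega\in\{0,1\}^{G^\kappa}$, put

$$
g^*_\omega(x',z)=\tanh\Big\{z-t\sum_m\omega_m\vartheta_m(x')\Big\},\qquad \sigma_\omega=\operatorname{sign}g_\omega^* .
$$

All these functions lie in $\mathcal F(\beta,L)$ once $L$ is large, uniformly in $t$. Condition (4) follows by integrating along vertical lines.

**Part (a).** Take $t=n^{-\beta/(\beta+\kappa)}$ and draw $\omega$ uniformly. The region whose label depends on $\omega_m$ has volume of order $tG^{-\kappa}\asymp1/n$. With probability bounded away from zero it contains no sample point. In that event any classifier errs on half of the region, on average over $\omega_m$. Summing over $m$ gives expected error at least $ct$.

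**Part (b).** Suppose first that $1<\beta<\bar\beta$ and that $p=\bar\beta/\beta$ is not an integer. Let $j=\lfloor p\rfloor\ge1$, and choose $p'$ with $p<p'<\min(j+1,\bar\beta)$.

For any fixed $K_0$, part (a) covers $\nu\le K_0n^{-\alpha/(\beta+\kappa)}$, because the sign of a posterior draw is a randomized classifier. So assume the opposite inequality, with $K_0\ge1$ to be chosen. Put

$$
\epsilon=(\nu^2/n)^{\beta/(\beta+2\bar\beta)}\asymp\epsilon_n,\qquad \ell=\epsilon^{1/\beta},\qquad N=n\epsilon=\nu^2\epsilon^{-2p}=\nu^2\ell^{-2\bar\beta}.
$$

Then $\ell^\alpha/\nu\le K_0^{-(\beta+\kappa)/(\beta+2\bar\beta)}$. In particular $N\ge\ell^{-\kappa}$. Theorem 2 gives $\mathcal N_n\le CN$.

Take $t=\delta\epsilon$, with $\delta>0$ small. The constants $c,C$ below do not depend on $\delta$ or $K_0$. By the Varshamov–Gilbert lemma (Tsybakov, 2009, Lemma 2.9), there is a set $\Omega$ of vectors $\omega$ with

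$$
\log\#\Omega\ge c\,\ell^{-\kappa}\delta^{-\kappa/\beta} \tag{11}
$$

such that any two of the labellings $\sigma_\omega$ differ on volume at least $c_0\delta\epsilon$. They differ only inside the slab $\Sigma=\{|z|\le\delta\epsilon\}$. Let $c_1=c_0/20$. Suppose, for a contradiction, that $E\,\Pi_n(\operatorname{err})\le c_1\delta\epsilon$ for every $\omega\in\Omega$.

*Step 1: choose one function for each $\omega$.* Let $B$ be the set of Lemma 2 for the target $\tanh z$, at a dyadic scale comparable to $\ell$. Then $\Pi(B)\ge e^{-CN}$. By Markov's inequality, Lemma 1 and (G3), each of the following properties fails with expected posterior probability at most $1/4$:

$$
\operatorname{err}(g)\le4c_1\delta\epsilon,\qquad S(g)\le C\epsilon,\qquad g\in B+C\sqrt N\,\mathcal H_1 .
$$

So some $g_\omega=f_\omega+w_\omega$ has all three, with $\|f_\omega\|_{\mathcal H}\le C\sqrt N$ and $w_\omega\in B$.

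*Step 2: the functions $f_\omega$ are separated on $\Sigma$.* The bound on $S$ gives $\operatorname{Leb}(|g_\omega|\le\nu)\le C\epsilon$. Combining this with (S3), there is a constant $T\ge1$ such that, for all $x'$ outside a set of measure $2c_1$,

$$
\sup_{|z|\le T\epsilon}|g_\omega(x',z)|>\nu,\qquad \|f_\omega(x',\cdot)\|_{C^{p'}}\le C\sqrt N .
$$

Fix such an $x'$, and let $P$ be the Taylor polynomial of degree $j$ of $f_\omega(x',\cdot)$ at $z=0$. Put $\tau=\tfrac12\{c_1\delta/(8T)\}^j$. For $|z|\le T\epsilon$,

$$
|f_\omega-P|+|w_\omega|\le C\nu\epsilon^{p'-p}+C\ell^\alpha\le\tau\nu/4,
$$

provided that $K_0$ and $n$ are large in terms of $\delta$. Hence $\sup_{|z|\le T\epsilon}|P|\ge\nu/2$.

The Remez inequality (Borwein and Erdélyi, 1995, Section 5.1) implies that a nonzero polynomial of degree at most $j$ on an interval $I$ satisfies

$$
\operatorname{Leb}\{z\in I:|P(z)|\le u\sup\nolimits_I|P|\}\le4|I|u^{1/j}.
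$$

So the part of $[-T\epsilon,T\epsilon]$ on which $|P|\le\tau\nu$ has length at most $c_1\delta\epsilon$. On the rest, $P$, $f_\omega$ and $g_\omega$ have the same sign.

Adding the exceptional volumes, we obtain $\sigma_\omega f_\omega\ge\tau\nu/2$ on $\Sigma$ outside a set of volume $(4+4+1)c_1\delta\epsilon$. Since $18c_1<c_0$,

$$
\sup_\Sigma|f_\omega-f_{\omega'}|\ge\tau\nu\qquad(\omega\ne\omega').
$$

*Step 3: count the functions.* We use the shift argument of Kuelbs and Li (1993). Take a dyadic $\lambda\asymp\ell\tau^{1/\bar\beta}$. Since $\beta>1$, we have $\lambda\ge\delta\epsilon$ for large $n$. By Lemma 2, the set $B'=\{w:\sup_\Sigma|w|\le C_1\lambda^\alpha\}$ has prior mass at least $\exp(-C\lambda^{-\kappa})$.

With $\mu=3C_1\lambda^\alpha/(\tau\nu)$, the sets $\mu f_\omega+B'$ are disjoint. Their masses sum to at most one, so (G1) gives

$$
\log\#\Omega\le C\lambda^{-\kappa}+C\mu^2N\le C\lambda^{-\kappa}\le C\ell^{-\kappa}\delta^{-j\kappa/\bar\beta}.
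$$

Because $j/\bar\beta<1/\beta$, this contradicts (11) when $\delta$ is small. Choosing $\delta$ first, and then $K_0$ and $n$, proves the claim.

For the remaining values of $\beta$, apply the result to a slightly larger admissible $\beta'$. Its test functions also lie in $\mathcal F(\beta,L)$. As $\beta'\downarrow\beta$, the corresponding rate (5) is at least $cn^{-\zeta}\epsilon_n$, uniformly in $\nu$.

**Part (c).** Put $N=n^{\kappa/(\bar\beta+\kappa)}$ and $\epsilon=N/n$, so that

$$
\epsilon\sqrt N=N^{-\alpha/\kappa}=\epsilon^{\alpha/\bar\beta}.
$$

Theorem 2, applied to $g^*=\tanh z$ with any $\beta>\bar\beta$, gives $\mathcal N_n\le CN$. For $0<\delta<1$, define the seminorm

$$
O(g)=\int\sup_{|z|\le\delta\epsilon}|g(x',z)-g(x',0)|\,dx' .
$$

By (S3) with $p=1$, we have $O(f)\le C\delta\epsilon\|f\|_{\mathcal H}$ for $f\in\mathcal H$.

By Sobolev embedding and Kolmogorov's continuity theorem, prior draws have an integrable Hölder norm of every order below $\alpha\wedge1$. Since $\alpha/\bar\beta<\alpha\wedge1$, the prior mean of $O$ is $o(N^{-\alpha/\kappa})$. Apply (G3) to the set where $O$ is at most twice this mean, and then apply Lemma 1. This gives a constant $C_3$, independent of $\delta$, such that for large $n$,

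$$
E\,\Pi_n\big(O>C_3\delta N^{-\alpha/\kappa}\big)\le1/4 . \tag{12}
$$

Suppose that $\operatorname{err}(g)\le\delta\epsilon/4$. For all $x'$ outside a set of measure $1/4$, the function $g(x',\cdot)$ then takes both signs on $[-\delta\epsilon,\delta\epsilon]$, so it has a zero there. If also $O(g)\le C_3\delta N^{-\alpha/\kappa}$, Markov's inequality places $g$ in

$$
U=\big\{g:\ \operatorname{Leb}\{x':|g(x',0)|\le\tau\}\ge1/2\big\},\qquad \tau=4C_3\delta N^{-\alpha/\kappa}.
$$

We show that $U$ has small prior mass. In the hyperplane $z=0$, take the grid of points $(u+m)/G$ with $m\in\{0,\dots,G-1\}^\kappa$ and $u\in[0,1]^\kappa$. The prior variance of $g$ at one grid point, given the others, is the supremum of $f^2$ at that point over $f\in\mathcal H_1$ vanishing at the others. By (S2), it is at least $cG^{-2\alpha}$.

Choose $G=\lfloor c'\tau^{-1/\alpha}\rfloor$ with $c'$ small. By successive conditioning and a union bound, the prior probability that $|g|\le\tau$ on at least a quarter of the grid is at most

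$$
2^{G^\kappa}\,(C\tau G^\alpha)^{G^\kappa/4}\le e^{-G^\kappa}.
$$

For $g\in U$ and uniformly distributed $u$, the fraction of such grid points has mean at least $1/2$. It is therefore at least $1/4$ with probability at least $1/3$. Fubini's theorem gives

$$
\Pi(U)\le3e^{-G^\kappa}\le3\exp\big(-c\,\delta^{-\kappa/\alpha}N\big).
$$

For small $\delta$, Lemma 1 yields $E\,\Pi_n(U)\le1/4$. Together with (12), this shows that $E\,\Pi_n(\operatorname{err}>\delta\epsilon/4)\ge1/2$, which proves (c). ∎
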